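# On the Number of Strict Partial Orders of ReLU Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang (2024) explains a two-layer ReLU network by sorting its knots into strict partial orders, and asserts that $n$ parallel families give universal approximation on $[0,1]^n$. That assertion fails, and this paper asks whether more orders, or orders with non-parallel knots, can repair it. We let an order be any family of knots that do not cross in the domain, and put no limit on the width or the weights. For $n\ge2$, no fixed number of orders is universal. For two-dimensional input, the worst-case $L^2$ error of $\psi$ orders on the unit ball of $C^r$ lies between $c(\psi\log\psi)^{-r}$ and $C\psi^{-r}$. For $n$-dimensional input it lies between $c\psi^{-r/(n-1)-\kappa}$ and $C\psi^{-r/(n-1)}$, with $\kappa$ independent of $r$. Thus the classical lower bound for sums of ridge functions largely survives when their hyperplanes may turn. In contrast, if a set of arbitrarily small area is disregarded, turning knots improve the planar rate to $\psi^{-2r}$.

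**Keywords:** ReLU network, strict partial order, lower bound, ridge function, ruled surface, Radon transform.

## 1 Introduction

A two-layer ReLU network with one input is a linear spline and is easy to read. Its knots stand in a row, and each output weight gives a change of slope. With several inputs the knots are intersecting hyperplanes, and this reading is lost. Huang (2024) proposes to recover it by sorting the knots into *strict partial orders*, along each of which the linear pieces are again produced one after another. Huang (2026) carries the idea to deep networks.

The value of this explanation depends on how many orders are needed. Theorem 10 of Huang (2024) asserts that $n$ of them, parallel to the coordinate hyperplanes, approximate every $C^1$ function on $U=[0,1]^n$. This cannot hold as stated. Such a network has the form $\sum_i g_i(x_i)$, so its $L^2$ distance from $x_1x_2$ is at least $1/12$.

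However, the knots of an order need not be parallel. They may turn, they may be chosen for the target, and there may be arbitrarily many of them. An order then has unboundedly many nonlinear parameters, and in the plane it can approximate curved ruled surfaces. By analogy with the superposition theorem of Kolmogorov (1957), one might hope that a fixed number of such orders is universal.

We show that this is impossible. Let $\mathcal E_r(\psi)$ be the worst-case error of $\psi$ orders on the unit ball of $C^r$ (definition 1). We prove

$$c(\psi\log\psi)^{-r}\le \mathcal E_r(\psi)\le C\psi^{-r}\qquad(n=2),$$

$$c\,\psi^{-r/(n-1)-\kappa(n)}\le \mathcal E_r(\psi)\le C\psi^{-r/(n-1)}\qquad(n\ge2).$$

In every dimension $n\ge2$, accuracy $\epsilon$ can force a network to contain $c\epsilon^{-1/r}/\log(1/\epsilon)$ knots that all cross one another.

### 1.1 Related Work

The closest results concern parallel knots, for which an order is a ridge function. Sums of $\psi$ ridge functions with free directions are not dense (Lin and Pinkus, 1993). Their exact rate is $\psi^{-r/(n-1)}$; see Oskolkov (1997) for the plane, Maiorov (1999) for general $n$, and Geuchen et al. (2024) for a recent strong form. The proofs use the fact that a ridge function has a single direction, which an order does not have. Our radial targets follow Oskolkov and Konovalov et al. (2008).

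Lower bounds in terms of width, surveyed by Mao et al. (2024), do not apply because the width is unlimited here. Wang (2026) obtains lower bounds by Gevrey localization in the space of hyperplanes, under a bound on the output weights. We also use Gevrey cutoffs, but without such a bound their tails must be removed exactly.

Vitushkin and Henkin (1967) show that linear superpositions with *fixed* $C^1$ inner functions are nowhere dense. Our inner functions have flat level sets, but they depend on the target. We know of no earlier proof, even a qualitative one, that such sums are not dense.

Section 4 constructs analogues of the "ghosts" of tomography, which are classical for finitely many parallel projections (Logan, 1975). A related finite-codimension phenomenon for one smooth curve is due to Berndtsson and Bruna (1990). The sum of squares in lemma 6 is a standard device in lower bounds for quadrature. The identities of section 6 are a form of Abel's theorem for algebraic webs (Pereira and Pirio, 2015).

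### 1.2 Road Map of the Paper

**Section 2** defines the problem and recalls the upper bound. **Section 3** turns a network into a measure on Lipschitz curves in a torus, whose Fourier coefficients in a cone are controlled by the output. **Section 4**, the main step, constructs test functions that vanish exactly on these curves (proposition 2).

**Section 5** proves the lower bounds, first for two-dimensional input (theorem 1) and then in general (theorem 2). **Section 6** gives the faster approximation outside a small set (theorem 3). **Section 7** collects the consequences, and **section 8** states what remains open.

## 2 Orders of Knots

Throughout, $n\ge2$, $r\ge1$ and $\psi\ge2$ are integers, and $\sigma(t)=\max\{0,t\}$. Positive constants $c,C$ depend only on $n$ and $r$.

### 2.1 Definition of Orders

On $U$, the output of a two-layer ReLU network can be written as

$$g(x)=\ell(x)+\sum_j\lambda_j\sigma(w_j\cdot x-t_j),\qquad |w_j|=1. \tag{2.1}$$

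Here $\ell$ is affine, the sum is finite, and each hyperplane $w_j\cdot x=t_j$ meets the interior of $U$. These hyperplanes are the *knots*.

**Definition 1 (Order).** Two distinct knots *cross* if they meet in the interior of $U$. An *order* is a set of knots no two of which cross. Let $\mathfrak N_\psi$ be the set of functions 2.1 whose knots can be divided into at most $\psi$ orders, and put

$$\mathcal E_r(\psi)=\sup_{\|f\|_{C^r(U)}\le1}\ \inf_{g\in\mathfrak N_\psi}\|f-g\|_{L^2(U)}.$$

**Example.** In a strict partial order $l_1\prec\dots\prec l_\zeta$ of Huang (2024), the $i$th ordered region lies on the positive side of $l_1,\dots,l_i$ and on the zero side of the other knots. If these regions and the initial one fill $U$, the positive sides are nested in $U$, so the knots do not cross. Definition 1 therefore covers the translated and rotated families of that paper's proposition 3, and the families of its theorem 10.

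**Remark.** Huang also allows local orders, whose regions do not fill $U$ and whose knots may cross elsewhere. Counting those gives no lower bound. Knots with normals in the open positive orthant generically meet the main diagonal one after another, so they form a single local order. Ridge polynomials with these normals already span all polynomials.

### 2.2 Upper Bound

**Proposition 1 (Classical).** $\mathcal E_r(\psi)\le C\psi^{-r/(n-1)}$.

*Proof.* By Jackson's theorem, $f$ is within $CN^{-r}$ of a polynomial of degree $N$. This polynomial is a sum of $\binom{N+n-1}{n-1}$ ridge polynomials (Pinkus, 2015). Each is a uniform limit of linear splines with parallel knots. ∎

## 3 Knots as Curves on a Torus

In sections 3 to 5 we rescale so that $U=[-20,20]^n$, and we bound the error from below on the unit ball $B$. Units with $|t_j|\ge1$ are affine on $B$ and are absorbed into $\ell$. Put

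$$d=n-1,\qquad s=n+1,\qquad p=n+2.$$

Points of $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ are written $(a,b)\in\mathbb T^d\times\mathbb T$. Frequencies are written $\xi=(l,k)$, and $e_\xi=e^{\mathrm i(l\cdot a+kb)}$. Distances on the torus and sizes of frequencies use the maximum norm. Haar measure is normalized. The *spectrum* of a function is the support of its Fourier coefficients.

### 3.1 The Measure of a Network

For $|w|=1$ and $|t|<1$, a *lift* of $(w,t)$ is one of the $2^n$ points $(a,b)$ such that $\cos b=t$ and $(2\cos a_1,\dots,2\cos a_d)$ lists the first $d$ coordinates of $w$. For a function $F$ on $\mathbb T^n$, let $F^\#(w,t)$ be its average over the lifts of $(w,t)$ and of $(-w,-t)$. Define a finite real measure $\mu_g$ by

$$\int F\,d\mu_g=\sum_j\lambda_j(1-t_j^2)^{p-1/2}F^\#(w_j,t_j).$$

**Lemma 1.** Suppose that the knots meeting $B$ form $\psi$ families, in each of which no two knots meet in $10B$. Then $\mu_g$ is supported on

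$$X=\{(\gamma_i(b),b):b\in\mathbb T,\ 1\le i\le J\},\qquad J=2^n\psi, \tag{3.1}$$

for some 1-Lipschitz maps $\gamma_i:\mathbb T\to\mathbb T^d$. In particular, this holds for $g\in\mathfrak N_\psi$.

*Proof.* Take two knots $(w,t)$ and $(w',t')$ of one family, with normals at an angle $\alpha\le\pi/2$. The first meets $10B$ in a disc with centre $tw$ and radius greater than 9. On this disc $w'\cdot x-t'$ has no zero, and its gradient has length $\sin\alpha$. Hence

$$9\sin\alpha\le|t\cos\alpha-t'|\le|t-t'|+\sin\alpha,$$

so $\sin\alpha\le|t-t'|/8\le1/4$.

Orient all normals of the family to make an acute angle with one of them. All mutual angles are then acute, and $|w-w'|\le2\sin\alpha\le|t-t'|$. By linear interpolation, the normals are values of a 1-Lipschitz map $t\mapsto w(t)\in B$ on $[-1,1]$. The lifts of $(w(t),t)$ lie on $2^d$ graphs, obtained by applying $\pm\arccos(\cdot/2)$ to the coordinates of $w(\cos b)$. These graphs are 1-Lipschitz. The lifts of $(-w(t),-t)$ lie on $2^d$ more. ∎

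### 3.2 Coefficients Controlled by the Output

Define the cone

$$\Gamma=\{(l,k):|k|\ge 2d|l|,\ |k|\ge4p\}.$$

Let $\omega$ be the law of $(a,b)$ when $w$ is uniform on the sphere, $a$ is a uniformly chosen lift of $w$, and $b$ is independent and uniform. The first $d$ coordinates $w'$ of $w$ have density $c(1-|w'|^2)^{-1/2}$. So $\omega$ has a density in $L^{3/2}$, and Hölder's inequality gives

$$\int h\,d\omega\le C\Big(\int h\Big)^{1/3}\qquad\text{for }0\le h\le1. \tag{3.2}$$

We use the Helgason–Ludwig range theorem (Natterer, 1986, section II.4). Let $\Psi\in C^\infty(S^{n-1}\times\mathbb R)$ be even and vanish for $|t|\ge\rho$. Suppose that, for every $i\ge0$, the moment $\int\Psi(w,t)t^i\,dt$ is the restriction of a homogeneous polynomial of degree $i$. Then $\Psi(w,t)=\int_{w\cdot x=t}u$ for a smooth $u$ supported in $\rho B$. By the Fourier slice theorem,

$$\|\Delta u\|_2=c_n\big\||\partial_t|^{(n+3)/2}\Psi\big\|_2. \tag{3.3}$$

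**Lemma 2.** There is a linear map $F\mapsto\phi_F\in L^2(B)$, defined on trigonometric polynomials with spectrum in $\Gamma$, such that $\phi_F$ is orthogonal to affine functions and

$$\int_B\sigma(w\cdot x-t)\phi_F(x)\,dx=(1-t^2)^{p-1/2}F^\#(w,t)\qquad(|t|<1).$$

In particular, $\int_Bg\phi_F=\int F\,d\mu_g$. If $F$ has degree at most $K$, then

$$\|\phi_F\|_2\le CK^{(n+3)/2}\|F\|_{L^2(\omega)}. \tag{3.4}$$

*Proof.* Put $\Psi=(1-t^2)_+^{p-1/2}F^\#$, and first let $F=e_\xi$. If $k+\sum l_j$ is odd, then $F^\#=0$. Otherwise $F^\#=Y(w)T_{|k|}(t)$, where $T_k$ is the Chebyshev polynomial and $Y(w)=\prod_{j\le d}T_{|l_j|}(w_j/2)$, with $w_j$ here denoting coordinates. The $i$th moment of $\Psi$ is

$$Y(w)\int_0^\pi\sin^{2p}b\,\cos^ib\,\cos kb\,db.$$

It vanishes unless $i\ge|k|-2p$ and $i\equiv k \pmod 2$. In that case $\deg Y\le d|l|\le i$ and $Y$ has the parity of $i$. So $Y$ agrees on the sphere with a homogeneous polynomial of degree $i$. By linearity the moment conditions hold for every $F$.

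For $t=\cos b$ we have $\partial_t=-(\sin b)^{-1}\partial_b$, so each derivative lowers the power of $\sin b$ by at most 2. Hence $\Psi$ is $C^{n+1}$ in $t$. Parseval's identity in $b$ gives $\|\partial_t^i\Psi\|_2\le CK^i\|F\|_{L^2(\omega)}$ for $i\le n+1$. Interpolation gives the same bound for the order $(n+3)/2$.

Mollify $\Psi$ in $t$ with an even kernel of width $\varepsilon$. This preserves the moment conditions, so the range theorem gives $u_\varepsilon$ supported in $(1+\varepsilon)B$. By equation 3.3, $\Delta u_\varepsilon$ converges in $L^2$ to a function $\phi_F$ satisfying inequality 3.4. The identities follow in the limit from $\int\ell\,\Delta u_\varepsilon=0$ and $\int\sigma(w\cdot x-t)\Delta u_\varepsilon=\int_{w\cdot x=t}u_\varepsilon$. ∎

### 3.3 Target Functions

For even $N$, let

$$G_N(t)=(1-t^2)_+^{r+5}\,T_N(t),\qquad f_N(x)=N^{-2}\int_{S^{n-1}}G_N''(w\cdot x)\,dw,$$

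where $dw$ is the uniform probability measure.

**Lemma 3.** For large even $N$ the following hold.

(a) $\|f_N\|_{C^r}\le CN^r$. If $n=2$, then $|\nabla^if_N(x)|\le CN^i(N|x|)^{-1/2}$ for $0\le i\le r$.

(b) There is a trigonometric polynomial $h_N(b)$ of degree at most $2N$ such that

$$\int_Bf_N\phi_F=N^2\int Fh_N\,d\omega,\qquad |h_N|\le C,\qquad\int e^{\mathrm iNb}h_N\,d\omega\ge c.$$

*Proof.* The formula for $\partial_t$ shows that $G_N\in C^{r+4}(\mathbb R)$ and $|G_N^{(i)}|\le CN^i$ for $i\le r+4$. This gives the first bound in (a), and the second when $N|x|\le1$.

Now let $n=2$ and $\delta=(N|x|)^{-1/2}<1$. A derivative of $f_N$ of order $i$ is the integral of $N^{-2}G_N^{(i+2)}(|x|\cos\vartheta)$ against a monomial in $w$, where $\vartheta$ is the angle from $x$ to $w$. The set $|\sin\vartheta|\le\delta$ contributes at most $CN^i\delta$. On the rest, one integration by parts gives the bound $CN^{i-1}/(|x|\delta)=CN^i\delta$.

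For (b), insert $G_N''(y)=\int G_N^{(4)}(t)\sigma(y-t)\,dt$ and use lemma 2. Since $G_N$ is even, the identity holds with

$$h_N(b)=\pi N^{-4}G_N^{(4)}(\cos b)\sin^{2p}b=\pi\sin^{2p+2r+6}b\,\cos Nb+O(1/N).$$

The remaining claims follow from this formula. ∎

## 4 Functions Vanishing on the Knots

The Fourier coefficients of $\mu_g$ outside $\Gamma$ may be arbitrarily large, so a test function that is merely small on $X$ is of no use. Exact vanishing is easy to arrange for each $b$ separately, but the result is rough in $b$. This section smooths it without changing its values on $X$. All constants here depend only on $n$.

### 4.1 Preliminaries

Let $\mathcal T(D,K)$ be the space of trigonometric polynomials with $|l|\le D$ and $|k|\le K$, and let $\mathcal T(D)=\mathcal T(D,0)$. For $\alpha\ge0$ put

$$\|F\|_{(\alpha)}=\sum_\xi(2+|\xi|)^\alpha|\hat F(\xi)|.$$

This norm is submultiplicative. For a polynomial of degree at most $K$, where $K\ge1$,

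$$\|F\|_{(\alpha)}\le(3K)^{\alpha+n}\|F\|_2. \tag{4.1}$$

Fix $X$ as in equation 3.1 and put $m=8(n+1)$. Let $D\ge mJ$ be an integer exceeding a large constant, and set

$$K=8dD,\qquad S=2dD,\qquad\Lambda=D^{4n}.$$

**Definition 2 (Matching).** A *rough polynomial* is a bounded Borel function $R$ with $R(\cdot,b)\in\mathcal T(D)$ for every $b$. It *matches* a function $E$ if all $a$-derivatives of $R-E$ of order less than $m$ vanish on $X$.

**Lemma 4.** Every $E$ with $\|E\|_{(S)}<\infty$ is matched by a rough polynomial $IE$, linear in $E$, with $\|IE\|_\infty\le\|E\|_{(S)}$.

*Proof.* Consider Hermite interpolation of $z^v$, $v\in\mathbb Z$, at $mJ$ nodes on the unit circle, with repetitions allowed. The divided difference of order $j$ has modulus at most $\binom vj$ if $v\ge0$, and at most $\binom{|v|+j-1}{j}$ if $v<0$. Both are at most $|v|^j$. By Newton's formula the interpolant, whose degree is less than $D$, is bounded on the circle by

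$$\sum_{j<mJ}(2|v|)^j\le(2+|v|)^{2D}.$$

For fixed $b$, apply this to each factor $e^{\mathrm il_ja_j}$ of $e_\xi$. Use as nodes the $j$th coordinates of $\gamma_1(b),\dots,\gamma_J(b)$, each repeated $m$ times. The resulting product $Ie_\xi$ matches $e_\xi$, is continuous in $b$, and is bounded by $(2+|\xi|)^S$. Sum over $\xi$. ∎

### 4.2 Smoothing

Fix a smooth $v:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let $V_\nu$ be the Fourier multiplier $v(k/\nu)$. It is a convolution in $b$ whose kernel has absolute moments of order $i\le m$ bounded by $C\nu^{-i}$.

**Lemma 5.** Suppose that $R$ matches $E$, with $\|R\|_\infty\le1$ and $\|E\|_{(S)}\le1$. Then

$$E=V_\Lambda R+Z+E'\quad\text{on }X,$$

where $Z$ and $E'$ depend linearly on $R$, the spectrum of $Z$ lies in $\{|k|\ge\Lambda/2,\ |k|\ge8d|l|\}$, and

$$\|Z\|_{(s)}\le C/\Lambda,\qquad\|E'\|_{(S)}\le e^{-D}.$$

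*Proof.* **Step 1: high frequencies are small near $X$.** The Lipschitz condition gives $\min_i|a-\gamma_i(b)|\le2\operatorname{dist}((a,b),X)$. By Bernstein's inequality and Taylor's formula in $a$, we have $|R-E|\le CD^m\operatorname{dist}(\cdot,X)^m$. Also $|V_\nu E-E|\le\nu^{-m}$. Therefore

$$|V_\nu R-E|\le CD^m\big(\operatorname{dist}(\cdot,X)+\nu^{-1}\big)^m. \tag{4.2}$$

Let $\nu$ run through $\Lambda,2\Lambda,4\Lambda,\dots$, and put $R_\nu=(V_{2\nu}-V_\nu)R$. Then $\|R_\nu\|_\infty\le C$, and the spectrum of $R_\nu$ lies in $\{|l|\le D,\ \nu\le|k|\le4\nu\}$. Inequality 4.2 shows that

$$E=V_\Lambda R+\sum_\nu R_\nu\quad\text{on }X. \tag{4.3}$$

Since $D\le\nu^{1/8}$, it also shows that $|R_\nu|\le C\nu^{-m/4}$ within distance $2\nu^{-1/2}$ of $X$.

**Step 2: cutting off.** Fix a Gevrey bump $\beta\ge0$, supported in $[-1,1]^n$, with integral 1 and $|\hat\beta(\xi)|\le C\exp(-|\xi|^{1/2})$. Let $\chi_\nu$ be the convolution of $\nu^{n/2}\beta(\nu^{1/2}\,\cdot)$ with the indicator of the $\nu^{-1/2}$-neighbourhood of $X$. It takes values in $[0,1]$, equals 1 on $X$, and vanishes beyond distance $2\nu^{-1/2}$.

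Let $\chi'_\nu$ be the part of its Fourier series with $|\xi|>\nu/(32d)$. For these frequencies,

$$|\hat\chi_\nu(\xi)|\le C\exp(-c|\xi|^{1/4}),\qquad S\le C|\xi|^{1/8}.$$

Hence $\|\chi'_\nu\|_{(S)}\le\exp(-\nu^{1/5})$, because $D$ is large. Define

$$Z=\sum_\nu(\chi_\nu-\chi'_\nu)R_\nu,\qquad E'=\sum_\nu\chi'_\nu R_\nu.$$

The required identity follows from equation 4.3.

**Step 3: norms.** The $\nu$th term of $Z$ is bounded everywhere by $C\nu^{-m/4}$. Its spectrum lies in $\{|l|\le\nu/(16d),\ \nu/2\le|k|\le5\nu\}$. By inequality 4.1, its $(s)$-norm is at most $C\nu^{s+n-m/4}=C/\nu$. The $\nu$th term of $E'$ has $(S)$-norm at most

$$C(12\nu)^{S+n}\exp(-\nu^{1/5})\le\exp(-\nu^{1/6}).$$

Summing over $\nu\ge\Lambda\ge D^8$ proves both bounds. ∎

### 4.3 Basic Principle

Let $\Pi(b)$ be the orthogonal projection of $\mathcal T(D)$ whose kernel consists of the polynomials vanishing to order $m$ at every $\gamma_i(b)$. It is Borel in $b$ and has rank at most $m^dJ$. It acts on functions of $(a,b)$ for each $b$ separately. For a finite measure $\mu$, put

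$$[\mu]=\sup\Big\{(2+|\xi|)^{-s}\Big|\int e_\xi\,d\mu\Big|:\ \xi\in\Gamma,\ |k|\ge K/2\Big\}.$$

Lemma 2 gives $[\mu_g]\le C\|g\|_{L^2(B)}$.

**Proposition 2 (Principle of annihilation).** Let $\mathcal G\subset\mathcal T(D,K)$ be a subspace on which $\|\Pi P\|_2\le\tau\|P\|_2$, where $\tau\le1/2$. There is a subspace $\mathcal J\subset\mathcal T(D,K)$ of the same dimension such that

$$\Big|\int PQ\,d\mu\Big|\le(1+D^{C_0}\tau)\,[\mu]\,\|P\|_2\|Q\|_2 \tag{4.4}$$

for all $P\in\mathcal J$, all $Q\in\mathcal T(D,K/2)$ and all finite measures $\mu$ on $X$. The constant $C_0$ depends only on $n$.

*Proof.* Let $P_0\in\mathcal G$ have norm 1. The rough polynomial $R_0=P_0-\Pi P_0$ matches $E_0=0$. By Cauchy–Schwarz, $\|R_0\|_\infty\le(\dim\mathcal T(D,K))^{1/2}\le CD^{n/2}$.

Given $(E_j,R_j)$, let lemma 5 produce $Z_j$ and $E_{j+1}$, and put $R_{j+1}=IE_{j+1}$. By lemmas 4 and 5, both $\|E_j\|_{(S)}$ and $\|R_j\|_\infty$ are at most $CD^{n/2}e^{-jD}$. The identities of lemma 5 telescope, so

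$$\Phi=\sum_{j\ge0}(V_\Lambda R_j+Z_j)$$

vanishes on $X$. Since $V_\Lambda P_0=P_0$, we have $\Phi=P_0+W+Z$, where $Z=\sum Z_j$, $W\in\mathcal T(D,2\Lambda)$, and

$$\|W\|_2\le\tau+CD^{n/2}e^{-D}\le2/3,\qquad\|Z\|_{(s)}\le CD^{n/2-4n}.$$

Let $P$ be the part of $\Phi$ with $|k|\le K$, to which $Z$ does not contribute. Then $P\in\mathcal T(D,K)$ depends linearly on $P_0$, and $\|P\|_2\ge1/3$. Let $\mathcal J$ be the image of this injective map.

The spectrum of $\Phi-P$ lies in $\{|k|>K,\ |k|\ge8d|l|\}$. Multiplication by $Q$ moves such a frequency to $(l',k')$ with $|k'|\ge|k|/2$ and $|l'|\le|k|/(4d)$. This lies in $\Gamma$ and has $|k'|\ge K/2$. As $\Phi=0$ on $X$,

$$\Big|\int PQ\,d\mu\Big|=\Big|\int(\Phi-P)Q\,d\mu\Big|\le[\mu]\cdot CD^{2n+1}\|Q\|_2\Big((6\Lambda)^{s+n}\|W\|_2+CD^{n/2-4n}\Big).$$

Since $5n/2+1<4n$ and $D$ is large, inequality 4.4 follows. ∎

**Remark.** The mass of $\mu$ does not appear in inequality 4.4, and the curves may touch or cross in any way. This is why the width and the weights can be left unrestricted.

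## 5 Approximation over Multiple Orders

The *relative codimension* of a subspace is its codimension divided by the dimension of the whole space. Both lower bounds use the following observation.

**Lemma 6.** Let $P_1,P_2,\dots$ be an orthonormal basis of a subspace of $\mathcal T(M,M)$ of relative codimension $\eta$, and put

$$A=\frac{1}{\dim\mathcal T(M,M)}\sum_j|P_j|^2.$$

Then $A\in\mathcal T(2M,2M)$, $0\le A\le1$ and $\int(1-A)\,d\omega\le C\eta^{1/3}$.

*Proof.* For an orthonormal basis of the whole space, the same expression is identically 1, as the basis $e_\xi$ shows. So $0\le1-A\le1$ and $\int(1-A)=\eta$. Apply inequality 3.2. ∎

### 5.1 Two-Dimensional Input

Here $d=1$ and $K=8D$. A zero of high order can be moved at very small cost, and this allows a tiny $\tau$ in proposition 2.

**Lemma 7.** Let $L$ be an integer with $\log_2D\le L\le D$. There is a subspace $\mathcal G\subset\mathcal T(D,K)$ of codimension at most $CJDL$ on which $\|\Pi P\|_2\le CD2^{-L}\|P\|_2$.

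*Proof.* Put $\delta=L/(50D)$ and $z=e^{\mathrm ia}$. Choose at most $CD/L$ points $b_0$ such that every $b$ is within $\delta$ of one of them. For each $b_0$ and each $0\le j<L$, require that the polynomial $z^D\partial_b^jP(a,b_0)$ be divisible by

$$\prod_{i\le J}(z-\zeta_i)^{mL},\qquad\zeta_i=e^{\mathrm i\gamma_i(b_0)}. \tag{5.1}$$

These are at most $(CD/L)\cdot L\cdot mLJ$ linear conditions, and they define $\mathcal G$.

Fix $b$ and a chosen point $b_0$ within $\delta$ of it. Put $\zeta_i'=e^{\mathrm i\gamma_i(b)}$, so that $|\zeta'_i-\zeta_i|\le\delta$. Suppose that a polynomial $u$ of degree at most $2D$ is divisible by $(z-\zeta_i)^L$. Taylor's formula along a chord and Bernstein's inequality give, on the unit circle,

$$\Big\|\Big(\frac{\zeta_i'-\zeta_i}{z-\zeta_i}\Big)^Lu\Big\|_\infty\le\frac{(2D\delta)^L}{L!}\|u\|_\infty\le8^{-L}\|u\|_\infty. \tag{5.2}$$

If $u$ is divisible by the whole product 5.1, then

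$$u^*=u\prod_{i\le J}\Big(1-\Big(\frac{\zeta_i'-\zeta_i}{z-\zeta_i}\Big)^L\Big)^m$$

is a polynomial of degree at most $2D$ that vanishes to order $m$ at every $\zeta'_i$. Expand the product and apply inequality 5.2 repeatedly. Since $mJ\le D\le2^L$,

$$\|u^*-u\|_\infty\le\big((1+8^{-L})^{mJ}-1\big)\|u\|_\infty\le2\cdot4^{-L}\|u\|_\infty.$$

Now expand $P\in\mathcal G$ in powers of $b-b_0$, keeping $L$ terms. The remainder is at most $(K\delta)^L\|P\|_\infty/L!\le2^{-L}\|P\|_\infty$. Replacing each derivative $z^{-D}u$ by $z^{-D}u^*$ changes the sum by at most

$$2\cdot4^{-L}e^{K\delta}\|P\|_\infty\le2\cdot2^{-L}\|P\|_\infty.$$

So $P(\cdot,b)$ is within $3\cdot2^{-L}\|P\|_\infty$ of the kernel of $\Pi(b)$. Finally, $\|P\|_\infty\le CD\|P\|_2$. ∎

**Theorem 1 (Two-dimensional input).** For $n=2$,

$$c(\psi\log\psi)^{-r}\le\mathcal E_r(\psi)\le C\psi^{-r}.$$

*Proof.* The upper bound is proposition 1. For the lower bound, put

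$$M=\lceil C_1\psi\log\psi\rceil,\qquad D=2M,\qquad N=6M,$$

where the large constant $C_1$ is chosen last. Let $\phi=\phi_F$ for $F=e^{\mathrm iNb}$. By inequality 3.4, $\|\phi\|_2\le CN^{5/2}$.

**Step 1: every network is nearly orthogonal to $\phi$.** Let $g$ satisfy the hypothesis of lemma 1. Lemma 7 with $L=\lceil C\log D\rceil$ gives $\tau\le D^{-C_0}$. Take $\mathcal J$ from proposition 2. The relative codimension of $\mathcal J\cap\mathcal T(M,M)$ in $\mathcal T(M,M)$ is

$$\eta\le C\psi(\log M)/M,$$

which tends to zero as $C_1\to\infty$, uniformly in $\psi$.

Form $A$ by lemma 6. Apply inequality 4.4 to each $P_j$ with $Q=e^{\mathrm iNb}\overline{P_j}\in\mathcal T(M,7M)$, and sum. This gives

$$\Big|\int Ae^{\mathrm iNb}\,d\mu_g\Big|\le2[\mu_g]\le C\|g\|_{L^2(B)}.$$

The function $(1-A)e^{\mathrm iNb}$ has spectrum in $\{|l|\le2M,\ 4M\le k\le8M\}\subset\Gamma$, and its $L^2(\omega)$ norm is at most $C\eta^{1/6}$. Applying lemma 2 to it and adding, we obtain

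$$\Big|\int_Bg\phi\Big|\le C\big(\eta^{1/6}N^{5/2}+1\big)\|g\|_{L^2(B)}. \tag{5.3}$$

**Step 2: the target is not.** Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to 0 for $|x|\le\rho$ and to 1 for $|x|\ge2\rho$. Put $f=N^{1/2}\chi f_N$. Lemma 3 gives

$$\int_BN^{1/2}f_N\phi\ge cN^{5/2},\qquad\|f-N^{1/2}f_N\|_{L^2(B)}\le C\rho^{1/2}.$$

Fix $\rho$ small, independently of $N$. Then

$$\Big|\int_Bf\phi\Big|\ge cN^{5/2},\qquad\|f\|_\infty\le C,\qquad\|f\|_{C^r}\le CN^r.$$

If $\epsilon=\|f-g\|_{L^2(B)}\le1$, inequality 5.3 yields $c\le C(\epsilon+\eta^{1/6}+N^{-5/2})$. For large $C_1$ this forces $\epsilon\ge c$. Dividing $f$ by $CN^r$ proves the theorem. ∎

**Corollary 1 (Crossing knots).** Let $n\ge2$. For every small $\epsilon$ there is an $f$ with $\|f\|_{C^r}\le1$ such that every network with $\|f-g\|_{L^2(U)}\le\epsilon$ has at least $c\epsilon^{-1/r}/\log(1/\epsilon)$ pairwise crossing knots.

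*Proof.* Let $n=2$, and suppose that no $\psi+1$ knots cross pairwise. The knots that meet $B$ and have slope in $[-1,1]$ are graphs over $[-10,10]$, and these graphs lie in the interior of $U$. "Lying strictly below" is a partial order on them in which incomparable knots cross. By the theorem of Dilworth (1950) they form at most $\psi$ chains. Exchanging the coordinates treats the other slopes.

So lemma 1 applies with $2\psi$ families, and the proof of theorem 1 gives a target with error at least $c(\psi\log\psi)^{-r}$. Take the largest $\psi$ for which this exceeds $\epsilon$.

For $n>2$, let $f$ depend on two coordinates. By Fubini's theorem, the error is at most $C\epsilon$ on some parallel plane through the interior of $U$. Knots that cross in this plane cross in $U$. ∎

**Corollary 2 (No universal number of orders).** For $n\ge2$, a Baire-generic function in $C^r(U)$ has positive $L^2$ distance from every $\mathfrak N_\psi$.

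*Proof.* The functions at distance zero from $\mathfrak N_\psi$ form a closed subset of $C^r(U)$. If it had an interior point, differences and scalar multiples would put every $C^r$ function at distance zero from $\mathfrak N_{2\psi}$. This contradicts corollary 1. ∎

### 5.2 General $n$-Dimensional Input

Lemma 7 relies on division in one variable. In higher dimensions we replace it by a count of eigenvalues.

**Lemma 8.** Let $\Sigma(b)$ be a Borel family of orthogonal projections of $\mathcal T(M)$ with mean rank $\theta\dim\mathcal T(M)$, and let $K'\ge0$ be an integer.

(a) $\|\Sigma P\|_2\le\|P\|_2/2$ on a subspace of $\mathcal T(M,K')$ of relative codimension at most $4\theta$.

(b) If $\|\Sigma P\|_2^2\le\eta\|P\|_2^2$ on a subspace of $\mathcal T(M,K')$ of relative codimension at most $\eta$, then $\theta\le2\eta$.

*Proof.* The quadratic form $\|\Sigma P\|_2^2$ on $\mathcal T(M,K')$ has eigenvalues in $[0,1]$. Computing its trace in the basis $e_\xi$ shows that their mean is $\theta$. At most a fraction $4\theta$ of them exceed $1/4$, which gives (a). For (b), compute the trace in an orthonormal basis extending one of the subspace. ∎

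**Theorem 2 (General input).** For every $n\ge2$ there is a $\kappa=\kappa(n)$ such that, for all $r$,

$$c\,\psi^{-r/(n-1)-\kappa}\le\mathcal E_r(\psi)\le C\psi^{-r/(n-1)}.$$

*Proof.* Fix a small constant $\eta>0$, and then a large constant $C_1$. Put

$$M=\lceil C_1J^{1/d}\rceil,\qquad N=(4d+2)M,\qquad D=\max\{mJ,N\}.$$

Then $K\ge8N$ and $D=O(\psi)$. Let $g\in\mathfrak N_\psi$ and $\epsilon>\|f_N-g\|_{L^2(B)}$. Since $h_N$ has degree at most $2N$, lemmas 2 and 3 give

$$\Big|\int e_\xi\,d\mu_g\Big|\le C|\xi|^s\epsilon\qquad\text{for }\xi\in\Gamma,\ |k|>2N. \tag{5.4}$$

In particular, $[\mu_g]\le C\epsilon$.

Let $u\in\mathcal T(2M,2N)$ be the partial Fourier sum of $\mu_g$, which is real. Let $H(b)$ be the operator on $\mathcal T(M)$ that multiplies by $u(\cdot,b)$ and projects back to $\mathcal T(M)$. It is self-adjoint, and $H$ maps $\mathcal T(M,K')$ into $\mathcal T(M,K'+2N)$.

**Step 1: most eigenvalues of $H(b)$ are small.** Lemma 8(a), applied to $\Pi$, gives a space $\mathcal G$ with $\tau=1/2$ and codimension at most $4m^dJ(2K+1)$. Take $\mathcal J$ from proposition 2 and put $\mathcal J_1=\mathcal J\cap\mathcal T(M,K/4)$. Its relative codimension in $\mathcal T(M,K/4)$ is at most $CJ/M^d\le\eta$.

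Let $P\in\mathcal J_1$ and $Q\in\mathcal T(M,K/2)$. The frequencies of $P\overline Q$ with $|k|>2N$ lie in $\Gamma$, and on the others $u$ and $\mu_g$ agree. Inequalities 4.4, 5.4 and 4.1 therefore give

$$|\langle HP,Q\rangle|=\Big|\int P\overline Q\,u\Big|\le D^\kappa\epsilon\|P\|_2\|Q\|_2$$

for some $\kappa\ge s$ depending only on $n$. Taking $Q=HP$ yields $\|HP\|_2\le D^\kappa\epsilon\|P\|_2$.

Put $\epsilon'=\eta^{-1/2}D^\kappa\epsilon$. Let $\Sigma(b)$ be the spectral projection of $H(b)$ for eigenvalues of modulus greater than $\epsilon'$. Then $\|\Sigma P\|_2^2\le\eta\|P\|_2^2$ on $\mathcal J_1$. By lemma 8(b), the mean rank of $\Sigma$ is at most $2\eta\dim\mathcal T(M)$.

**Step 2: lowering the degree in $b$.** By lemma 8(a), $\|\Sigma P_0\|_2\le\|P_0\|_2/2$ on a subspace of $\mathcal T(M,4N)$ of relative codimension at most $8\eta$. For $P_0$ in this subspace, put $R=P_0-\Sigma P_0$, and let $P$ be the projection of $R$ on $\mathcal T(M,4N)$. Then

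$$\|HR\|_2\le\epsilon'\|P_0\|_2,\qquad\|P\|_2\ge\|P_0\|_2/2.$$

For $Q\in\mathcal T(M,2N)$ we have $HQ\in\mathcal T(M,4N)$, so

$$\Big|\int P\overline Q\,u\Big|=|\langle P,HQ\rangle|=|\langle HR,Q\rangle|\le2\epsilon'\|P\|_2\|Q\|_2. \tag{5.5}$$

The map $P_0\mapsto P$ is linear and injective. Its image therefore meets $\mathcal T(M,M)$ in a subspace of relative codimension at most $C\eta$.

**Step 3: comparison with the target.** Form $A$ from this subspace by lemma 6, and put $F=Ae^{\mathrm iNb}$. Inequality 5.5 with $Q=e^{-\mathrm iNb}P_j$ gives $|\int Fu|\le2\epsilon'$. The spectrum of $F$ lies in $\{|l|\le2M,\ 4dM\le k\le2N\}\subset\Gamma$, so $\int Fu=\int_Bg\phi_F$. Lemmas 2, 3 and 6 now give

$$N^2(c-C\eta^{1/3})\le\Big|\int_Bf_N\phi_F\Big|\le2\epsilon'+CN^s\epsilon.$$

For small $\eta$ this forces $\epsilon\ge c\psi^{-\kappa}$. Since $\|f_N\|_{C^r}\le C\psi^{r/d}$, the lower bound follows. The upper bound is proposition 1. ∎

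## 6 Regions of Small Area

Theorem 7 of Huang (2024) disregards a set of regions of small total volume. This section shows that such an allowance changes the rate. We return to $U=[0,1]^2$, with coordinates $(x,y)$.

For $q\ge2$, fix a monic polynomial $\pi_q$ of degree $q$ with distinct real roots. Near a large number $y_0$, the equation $\pi_q(a)=1/y$ has $q$ real analytic roots $a_i(y)$. Near $(0,y_0)$, let $t_i(x,y)$ be the solution of $t=y+x\,a_i(t)$. The level sets of $t_i$ are straight.

**Lemma 9.** Let $v=\alpha q+\beta$ with integers $0\le\alpha<\beta<q$. There are analytic functions $G_i$ such that, uniformly for $y$ near $y_0$,

$$\sum_{i=1}^qG_i(t_i(x,y))=(x/y)^v+O(x^{v+1}).$$

*Proof.* Take $G_i'(y)=y^{\alpha-1}a_i^{q-1-\beta}/\pi_q'(a_i)$ and put $M_k=\sum_iG_i'a_i^k$. Lagrange's inversion formula gives

$$\sum_iG_i(t_i)=\sum_iG_i(y)+\sum_{k\ge1}\frac{x^k}{k!}\,\partial_y^{k-1}M_k(y).$$

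Sum the residues of $a^{q-1-\beta+k}/(\pi_q(a)-1/y)$ by expanding at infinity. This gives

$$M_k=\sum_{j\ge0}c_{jk}\,y^{\alpha-1-j},$$

where $c_{jk}$ is the coefficient of $a^{-1}$ in $a^{q-1-\beta+k}\pi_q(a)^{-j-1}$. It equals 0 for $k<jq+\beta$ and 1 for $k=jq+\beta$.

Thus $M_k=0$ for $k<\beta$. In particular, $\sum G_i(y)$ is a constant, which we take to be zero. For $\beta\le k<v$, $M_k$ is a polynomial of degree at most $\alpha-1\le k-2$, so it contributes nothing. For $k=v$ it is such a polynomial plus $1/y$. The leading term is therefore $(-1)^{v-1}(x/y)^v/v$, and it remains to rescale the $G_i$. ∎

**Theorem 3 (Approximation outside a small set).** Let $n=2$ and $\|f\|_{C^r}\le1$. For every $\delta>0$ there is a $g\in\mathfrak N_\psi$ such that $|f-g|\le C\psi^{-2r}$ outside a set of area less than $\delta$. The constant $C$ does not depend on $\delta$.

*Proof.* We may assume $\psi\ge6$. Put $q=\lfloor\psi/2\rfloor-1$, so that $2q+2\le\psi$.

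**Step 1: available degrees.** Every integer $1\le v\le q^2/3$ is covered by lemma 9 for $q$ or for $q+2$. Indeed, write $v=\alpha q+\beta$ with $0\le\beta<q$. If $\beta\le\alpha$, then $1\le\alpha\le q/3$ and

$$v=(\alpha-1)(q+2)+\beta',\qquad\beta'=q+2+\beta-2\alpha,\qquad\alpha-1<\beta'<q+2.$$

We use the same $y_0$ for both polynomials, and obtain $2q+2$ functions $t_i$.

**Step 2: one strip.** Let $h(x)=\sum h_vx^v$ have degree at most $q^2/3$. In the identity for degree $v$, replace $x$ by $\varepsilon x$ and multiply by $h_v(y_0/\varepsilon)^v$. Adding these identities and the constant $h_0$ gives

$$\sum_{i=1}^{2q+2}G_i(t_i(\varepsilon x,y))=h(xy_0/y)+O(\varepsilon).$$

For small $\rho$ and $\varepsilon$, this is within $\psi^{-2r}$ of $h(x)$ on the strip $[0,1]\times[y_0,y_0+\rho]$.

For fixed $i$, the level segments $y=t-\varepsilon x\,a_i(t)$ are disjoint. Choose $a_*>\max|a_i|$ and set $G_i=0$ outside $[y_0+a_*\varepsilon,\ y_0+\rho-a_*\varepsilon]$. Each term is now supported on segments inside the strip. The sum has changed only on a fraction $O(\varepsilon/\rho)$ of the strip.

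Approximate each $G_i$ uniformly by a step function with no larger support. Replace each jump by a difference of two ReLUs with very close parallel knots. Taking $\varepsilon/\rho$ small, we obtain a network with $2q+2$ orders whose knots stay inside the strip for $0\le x\le1$. It vanishes above and below the strip, and it is within $2\psi^{-2r}$ of $h$ outside a fraction less than $\delta$ of the strip. An affine change of $y$ moves this construction to any horizontal strip.

**Step 3: all strips.** Cut $U$ into horizontal strips of height at most $\psi^{-2r}$. By Jackson's theorem, on each strip $f$ is within $C\psi^{-2r}$ of a polynomial in $x$ of degree at most $q^2/3$. Add the networks of step 2. Knots of different strips do not cross, so the sum still has at most $2q+2$ orders. ∎

## 7 Highlights

I. **Number of orders required.** For two-dimensional input and $C^r$ targets, accuracy $\epsilon$ requires $\epsilon^{-1/r}$ orders in the worst case, up to one logarithm. Extra units and large weights cannot reduce this number.

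II. **Role of turning knots.** In the plane, turning knots save at most a logarithmic factor over parallel ones. In dimension $n$ they change the exponent $r/(n-1)$ by at most a constant independent of $r$.

III. **Role of small regions.** Outside a set of arbitrarily small area, $O(\epsilon^{-1/(2r)})$ orders suffice in the plane. For the targets of theorem 1, the networks of theorem 3 must therefore be very large on that set.

## 8 Discussion

Sorting the knots into non-crossing orders cannot reduce a two-layer network to a bounded number of univariate splines. The obstruction does not come from a shortage of parameters. It comes from the fact that $\psi$ orders occupy only $O(\psi)$ Lipschitz curves in the space of hyperplanes. Our bounds leave two gaps.

**Problem 1.** Is $\mathcal E_r(\psi)$ of exact order $\psi^{-r/(n-1)}$? We have not removed the logarithm of theorem 1 or the constant $\kappa$ of theorem 2. For $n\ge3$, theorem 2 improves on corollary 1 only when $r$ is large.

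**Problem 2.** Is the exponent $2r$ of theorem 3 optimal? Our lower bounds use the error on a whole ball and give no information when a small set is disregarded.
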